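# The Limits of Jointly Learning Separated Regulation Functions in Networks with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Gat-Viks, Tanay and Shamir gave a constant factor approximation for learning one regulation function in a discrete network with feedback, and left open the simultaneous learning of several. We study how far their guarantee extends to $t$ functions over $k$ states. The objective is to maximize agreement with the data. The $t$ regulated variables are assumed to be *separated*: the parts of the network downstream of them are disjoint and acyclic. Without feedback this problem can be solved exactly.

With feedback, and assuming NP ⊄ BPP, the best polynomial time ratio follows a balls-into-bins law. For fixed $t$ it tends to $(1-e^{-t})/t$ as $k$ grows. For $t=k^{\gamma+o(1)}$ with $0<\gamma<1$ it is asymptotic to $\lfloor 1/(1-\gamma)\rfloor/t$, provided $1/(1-\gamma)$ is not an integer. For $t=k$ it is asymptotic to $\ln k/(k\ln\ln k)$, and for $t\ge k\ln k$ it is $1/k+\Theta(\sqrt{\ln t/(kt)})$. For every $t$ and $k$ we determine its excess over the trivial ratio $1/k$ up to an absolute constant factor. The lower bounds are NP-hardness results and do not use the Unique Games Conjecture.

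## 1 Introduction

A regulatory network with feedback may have several steady states under the same stimulation. When the regulators are not measured, the experimenter does not know which one was reached. Gat-Viks, Tanay and Shamir [12] score a model on each experiment by its best fitting steady state. They showed that optimizing one regulation function is then NP-hard. They also reduced the maximization version to a matrix problem, Row Subset Cover, and gave a 1/2-approximation for it. Their concluding discussion asks for algorithms that learn several functions together.

In this work we consider that question for separated targets, such as genes that respond to a common multistable circuit without affecting it or each other. Such targets interact in one way only: in each experiment, the same hidden steady state must explain all of them. Any difficulty in learning them is therefore due to feedback.

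The case of one function is closely tied to coverage problems. The ratio 1/2 can be raised to $1-1/e$ [1], and to $1-(1-1/k)^k$ for $k$ states [10]. Feige's construction [9] shows that $1-1/e$ is the limit for large $k$. For $k=2$ the problem is MAX SAT; see [6] for recent progress on its hardness. For $t$ functions, applying these algorithms to the best single target gives a ratio of about $(1-1/e)/t$, and random functions give $1/k$. We know of no earlier improvement on these two ratios, and of no hardness result for the problem that strengthens with $t$. The score of one experiment is a maximum of additive functions. Agrawal et al. [2] used a maximum of binomial variables to show that independent sampling can perform poorly on such functions.

We show that a maximum of this kind governs all polynomial time algorithms. Let $\lambda$ be the Chernoff estimate for the largest of $t+k$ Poisson variables of mean $t/k$. For separated targets, and assuming NP ⊄ BPP, we prove the following about the best ratio $\alpha(t,k)$:

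- For all $t$ and $k$, the advantage $\alpha(t,k)-1/k$ is within an absolute constant factor of $\lambda/t-1/k$. For example, the ratio for Boolean networks is $1/2+\Theta(\sqrt{\ln t/t})$.
- For fixed $t$, $\alpha(t,k)$ tends to $(1-e^{-t})/t$ as $k$ grows. The lower bound needs only one feedback loop, and holds even when the data can be fitted perfectly.
- For $t=k^{\gamma+o(1)}$ with $0<\gamma<1$, the product $t\,\alpha(t,k)$ climbs a staircase. Its limit is 1 for $\gamma<1/2$, 2 for $1/2<\gamma<2/3$, 3 for $2/3<\gamma<3/4$, and so on.
- When $t\to\infty$ and $t\ge k^{1-o(1)}$, the ratio is $(1+o(1))\lambda/t$. At $t=k$ this exceeds both earlier ratios by a factor of order $\ln k/\ln\ln k$.

Section 2 defines the problem and Section 3 states the main theorem. Section 4 proves the lower bounds, Section 5 gives the algorithms, and Section 6 combines them. Two probabilistic estimates are proved in appendices.

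## 2 The model

We recall the setting of [12]. A *model* consists of variables with states in $\{1,\dots,k\}$, where $k\ge2$. Variables without regulators are *stimulators*. Every other variable has a *regulation function* of the states of its regulators. The model graph has an arc from each regulator to the variable it regulates, and a *feedback set* is a set of variables that meets all its cycles. A *mode* is an assignment of states that agrees with all regulation functions.

A *condition* fixes the stimulators and reports observed states for some variables. The *discrepancy* of a mode is the sum of its squared differences from the observations. As in [12], we pass to maximization by subtracting the discrepancy from a constant $K$, and we call the result the *agreement*. We take $K$ to be $(k-1)^2$ times the number of observed variables. A larger $K$ only adds a fixed amount to the score, which preserves our algorithmic guarantees. A condition scores the largest agreement among its modes, or zero if it has none.

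Let $v_1,\dots,v_t$ be *targets*, whose regulators are known and whose functions are to be chosen so as to maximize the total score. Let $U_j$ be the set of variables reachable from $v_j$, including $v_j$. The targets are *separated* if the sets $U_j$ are pairwise disjoint and contain no cycle. The remaining variables form the *core*. The core contains the regulators of all targets and receives no arc from outside.

We shall work with the following matrix formulation.

**Problem 1 The Joint Row Subset Cover Problem.** *We are given rows grouped into blocks of $k$ rows, and a partition of the blocks into $t$ classes. A profile is a non-negative vector, indexed by the rows, whose support meets at most one block of each class. Each condition $i$ has a list $W_i$ of profiles. A selection is a 0/1 vector $X$ with exactly one 1 in each block. The goal is to find a selection that maximizes*
$$\sum_i\ \max_{w\in W_i}\langle w,X\rangle .$$

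For $t=1$ this is Row Subset Cover with $k$ rows per block.

**Claim 1** *Given a feedback set $F$, learning $t$ separated targets reduces to Problem 1 in time $k^{|F|}$ times a polynomial. Conversely, an instance of Problem 1 with 0/1 profiles, at most $N$ per condition, reduces in polynomial time to learning $t$ separated targets in a model with a feedback set of size $\lceil\log_kN\rceil$. Both reductions preserve scores up to scaling.*

**Proof:** Form a block of class $j$ for each assignment to the regulators of $v_j$, with one row for each state of $v_j$. For each condition, list the modes of the core by the algorithm of [12, Proposition 2]. Only blocks that occur in these modes are kept. A core mode determines one block of each class. Together with a state of $v_j$ it determines all of $U_j$, and we take the agreement on $U_j$ as the weight of the corresponding row. Finally, add the agreement on the core to all $k$ rows of the block of class 1. This gives one profile per core mode and preserves scores.

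For the converse, encode the index of the condition in stimulators. Encode the index of the profile in $\lceil\log_kN\rceil$ hidden pairs of variables that copy each other, as in the NP-hardness proof of [12]. Surplus codes repeat a profile. The regulators of $v_j$ are functions of these indices, and spell out the block of class $j$ used by the profile (any block, if it uses none). A reporter variable, regulated by the indices and by $v_j$, takes state $k$ if the row chosen by $v_j$ has weight 1, and state 1 otherwise. Every condition observes only the $t$ reporters, all in state $k$. The mode corresponding to $w$ has agreement $(k-1)^2\langle w,X\rangle$, and all function tables have polynomial size. ■

In an acyclic model each condition has one profile. The score is then linear in $X$ and can be maximized block by block.

## 3 The approximation threshold

Let $\alpha(t,k)$ be the supremum of the ratios achieved in expectation by randomized polynomial time algorithms for Problem 1. A uniformly random selection shows that $\alpha(t,k)\ge1/k$. Adding unused classes shows that $\alpha$ is non-increasing in $t$.

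For $\mu,\ell>0$ define
$$I_\mu(y)=y\ln\frac y\mu-y+\mu,\qquad A(\mu,\ell)=\min_{\theta>0}\frac{\ell+\mu(e^\theta-1-\theta)}{\theta}.$$
For $y\ge\mu$ we have $I_\mu(y)=\sup_{\theta>0}(\theta y-\mu(e^\theta-1))$. Hence $\mu+A(\mu,\ell)$ is the unique solution of $I_\mu(y)=\ell$ above $\mu$. Throughout the paper we write
$$m=t/k,\qquad n=t+k,\qquad L=\ln n,\qquad A=A(m,L),\qquad \lambda=m+A .$$
For $t\le k$, $\lambda$ is the usual estimate of the fullest bin when $t$ balls are thrown into $k$ bins [18]. Constants in $O$, $\Omega$ and $\Theta$ are absolute.

**Claim 2** *The function $A(\mu,\ell)$ is non-decreasing in both arguments, satisfies $A(c\mu,c\ell)=cA(\mu,\ell)$, and obeys*
$$\sqrt{2\mu\ell}\le A(\mu,\ell)\le2\max\{\sqrt{\mu\ell},\ell\}.$$
*Moreover, $A\ge1/2$ for all $t$ and $k$.*

**Proof:** The first two properties follow from the definition. The lower bound uses $e^\theta-1-\theta\ge\theta^2/2$. For the upper bound take $\theta=\min\{1,\sqrt{\ell/\mu}\}$ and use $e^\theta-1-\theta\le\theta^2$. If $m\ge1/8$, then $A\ge\sqrt{2mL}\ge1/2$. Otherwise $I_m(1)\le\ln k\le L$, so $\lambda\ge1$ and $A\ge7/8$. ■

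**Theorem 3** *Assume NP ⊄ BPP. The best ratio for Problem 1 satisfies the following.*

*(a) For all $t\ge1$ and $k\ge2$, $\alpha(t,k)=1/k+\Theta(A/t)$. In particular, $\alpha(t,k)=1/k+\Theta(\sqrt{\ln t/(kt)})$ for $t\ge k\ln k$.*

*(b) Always $\alpha(t,k)\ge(1-e^{-t})/t$, and for fixed $t$ this is the limit as $k\to\infty$.*

*(c) Let $t\to\infty$ and $t=k^{\gamma+o(1)}$, where $0\le\gamma<1$ and $1/(1-\gamma)\notin\{2,3,\dots\}$. Then $t\,\alpha(t,k)\to\lfloor1/(1-\gamma)\rfloor$.*

*(d) Let $t\to\infty$ and $t\ge k^{1-o(1)}$. Then $\alpha(t,k)=(1+o(1))\lambda/t$. In particular, $\alpha(k,k)\sim\ln k/(k\ln\ln k)$.*

The algorithms need no complexity assumption, and their running time is polynomial in $t$ and $k$ as well. All the hard instances have 0/1 profiles and a bounded number of profiles per condition. By Claim 1 they arise from models whose feedback sets have size depending only on $t$ and $k$.

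## 4 Hardness of approximation

A *game* is a bipartite graph with sides $P$ and $Q$, regular on $P$. Each edge $(u,q)$ carries a map $\pi$ from the labels of $q\in Q$ to the labels of $u\in P$. A labeling satisfies the edge if $\pi$ sends the label of $q$ to that of $u$. The game is *$\delta$-sound* if no labeling satisfies more than a $\delta$ fraction of the edges.

We describe each instance by a random experiment that produces one condition. The experiment makes a constant number of uniform choices from sets of polynomial size, so all its outcomes can be listed in polynomial time. The *value* of an instance is its optimal score divided by the number of conditions.

### 4.1 A fixed number of targets

We use the hardness of Label Cover [4, 19]: for every $\delta>0$ there are label sets of constant size for which it is NP-hard to distinguish fully satisfiable games from $\delta$-sound ones. The reduction extends Feige's partition systems [9].

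**Proposition 4** *Fix $t$ and $\epsilon>0$. For all sufficiently large $k$ it is NP-hard to distinguish instances of value $t$ from instances of value at most $1-e^{-t}+\epsilon$. This holds with 0/1 profiles and at most $k$ profiles per condition.*

**Proof:** Choose $h$ with $(1-1/h)^{th}\ge e^{-t}-\epsilon/2$, and let $\delta=\epsilon/(2t^3h^2)$. Let $k$ be at least the size of both label sets. Duplicate labels so that the vertices of $Q$ have exactly $k$. Class $j$ has a block $(j,q)$ for each $q\in Q$, whose rows are the labels of $q$.

To generate a condition, choose $u\in P$ and $th$ independent edges $(u,q_{js})$ with maps $\pi_{js}$, for $j\le t$ and $s\le h$. Give each label $b$ of $u$ an independent uniform color $\omega(b)\in\{1,\dots,h\}$. There is one profile for each $b$. With $s=\omega(b)$, it gives weight 1 to the rows $\pi_{js}^{-1}(b)$ of the block $(j,q_{js})$, for every $j$.

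If a labeling satisfies all edges, use it in every class. The profile of the label of $u$ then scores $t$.

Suppose the game is $\delta$-sound, and fix a selection. Let $b_{js}$ be the image under $\pi_{js}$ of the row selected in $(j,q_{js})$. For $(j,s)\ne(j',s')$ we have $\Pr[b_{js}=b_{j's'}]\le\delta$. Indeed, this is the expected fraction of edges satisfied when $Q$ is labeled by class $j$ and each $u$ receives the random label $b_{j's'}$. So all the $b_{js}$ are distinct, except with probability at most $t^2h^2\delta$.

When they are distinct, no profile scores more than 1, and some profile scores 1 exactly when $\omega(b_{js})=s$ for some $j,s$. These $th$ events are independent and have probability $1/h$ each. The value is thus at most $1-(1-1/h)^{th}+t^3h^2\delta\le1-e^{-t}+\epsilon$. ■

### 4.2 Any number of targets

The last reduction needs $k$ to be much larger than $t$. The next one applies to every pair.

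**Proposition 5** *There is an absolute constant $C$ such that, with $\eta=C/\sqrt L$, the following holds for all fixed $t$ and $k$. SAT reduces in polynomial time to instances with 0/1 profiles and $O(nL^5)$ profiles per condition. Satisfiable formulas give value at least $t(1-n^{-3})$. Unsatisfiable formulas give value at most*
$$\lfloor m+(1+\eta)A\rfloor+\eta A .$$

We use a long code test with the influence decoding of Khot et al. [14]. The intended solution passes a single test only with small probability. However, a condition is scored by its best mode, so it can contain many tests and needs only one to succeed. The number of tests affects the soundness only through its logarithm. This also absorbs the loss of one half in the first of the two results we cite.

*Bhangale and Khot [5].* For every $\delta>0$ there is an $R$ such that the following is NP-hard for games whose maps are permutations of $\{1,\dots,R\}$. One must distinguish $\delta$-sound games from games in which some labeling satisfies all the edges at a $1/2-\delta$ fraction of the vertices of $P$.

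*Mossel [16, Theorem 1.14 and Proposition 1.15].* Let $x$ be uniform in $\mathbb Z_k^R$. Obtain $y$ by keeping each coordinate independently with probability $\rho\in(0,1)$, and replacing it by $*$ otherwise. The maximal correlation of $x_i$ and $y_i$ is $r=\sqrt\rho$. For every $\sigma>0$ there is a $\tau>0$, independent of $R$, with the following property. If $f$ and $f'$ take values in $[0,1]$ and all influences of $f$ are at most $\tau$, then
$$\mathbb E[f(x)f'(y)]\le(\mathbb Ef\cdot\mathbb Ef')^{1/(1+r)}+\sigma .\tag{1}$$
Mossel's main term is the joint probability of two $r$-correlated Gaussian half-lines of measures $\mathbb Ef$ and $\mathbb Ef'$. We have bounded it by the two-function Gaussian hypercontractive inequality [17].

Set
$$\epsilon=\frac1{L\sqrt{1+m}},\qquad \rho=\frac1{\lceil(20L/\epsilon)^2\rceil},\qquad \sigma=\frac{\epsilon}{5n^5},$$
and let $\tau$ be as above. For $f:\mathbb Z_k^R\to[0,1]$ put $\tilde f(y)=\mathbb E[f(x)\mid y]$. For a character $\chi$ of $\mathbb Z_k^R$, let $|\chi|$ be the number of coordinates on which it depends. Let $T$ be the noise operator that resamples each coordinate with probability $\sigma$. The influence of coordinate $i$ on $Tf$ is
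$$J_i(f)=\sum_{\chi\text{ depends on }i}(1-\sigma)^{2|\chi|}\,|\hat f(\chi)|^2 .$$
It is convex in $f$ and at most 1, and $\sum_iJ_i(f)\le1/\sigma$.

**Lemma 6** *If $\mathbb Ef=1/k$ and $J_i(f)\le\tau$ for all $i$, then $\Pr_y[\tilde f(y)>(1+\epsilon)/k]\le n^{-4}$.*

**Proof:** The functions $\mathbb E[\chi(x)\mid y]$ are orthogonal, with squared norms $\rho^{|\chi|}$. Since $\rho\le1/4$,
$$\|\tilde f-\widetilde{Tf}\|_2^2\le\sum_\chi\rho^{|\chi|}\sigma^2|\chi|^2|\hat f(\chi)|^2\le\sigma^2 .$$
Let $f'$ be the indicator of the event in the lemma, and suppose its probability is $\beta>n^{-4}$. Applying (1) to $Tf$ and $f'$ gives
$$(1+\epsilon)\beta/k\le\mathbb E[\tilde ff']\le(\beta/k)^{1/(1+r)}+2\sigma .$$
As $\beta/k>n^{-5}$ and $r\le\epsilon/(20L)$, the first term on the right is at most $(\beta/k)e^{5Lr}\le(1+\epsilon/2)\beta/k$. Hence $\epsilon n^{-5}/2\le2\sigma$, contrary to the choice of $\sigma$. ■

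**Proof of Proposition 5:** Start from the games of Bhangale and Khot with $\delta=\min\{1/6,\ \sigma\tau^2n^{-4}/4\}$. Class $j$ has a block for each $q\in Q$ and each $x\in\mathbb Z_k^R$ with $x_1=0$. Its rows are the elements of $\mathbb Z_k$. A selection defines functions $g_{jq}:\mathbb Z_k^R\to\mathbb Z_k$ through the rule $g_{jq}(x+a\mathbf 1)=g_{jq}(x)+a$. Every statement "$g_{jq}(x)=a$" thus corresponds to one row, and $g_{jq}$ takes each value on a $1/k$ fraction of the points.

A *trial* produces $k$ profiles as follows.

- Choose $u\in P$ uniformly, and choose $y\in(\mathbb Z_k\cup\{*\})^R$ with the distribution above.
- Independently for each $j\le t$, choose an edge $(u,q_j)$ with permutation $\pi_j$, and obtain $x^j$ by filling the stars of $y$ uniformly.
- For each $a\in\mathbb Z_k$, form the profile with weight 1 on the $t$ rows "$g_{jq_j}(x^j\circ\pi_j)=a$". Here $(x\circ\pi)_i=x_{\pi(i)}$.

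A condition consists of $H=\lceil9L/\rho\rceil$ independent trials. It has $N=kH=O(nL^5)$ profiles.

*Completeness.* Let $g_{jq}$ return the coordinate indexed by the label of $q$. With probability at least $\rho/3$, all the edges at $u$ are satisfied and $y$ has no star at the label of $u$. One profile of the trial then scores $t$. All $H$ trials fail with probability at most $e^{-\rho H/3}\le n^{-3}$.

*Soundness.* Fix a selection. Let $f_{uja}(x)$ be the probability, over an edge $(u,q)$ with permutation $\pi$, that $g_{jq}(x\circ\pi)=a$. This function has mean $1/k$.

Fix $j$ and $a$, and let $\phi$ be the fraction of vertices $u$ for which $J_i(f_{uja})>\tau$ for some $i$. Label each such $u$ by such an $i$. By convexity, at least a $\tau/2$ fraction of its edges satisfy $J_{\pi^{-1}(i)}(\mathbf 1[g_{jq}=a])\ge\tau/2$. Each $q$ has at most $2/(\sigma\tau)$ coordinates with so large an influence, and we label it by a random one of them, if there is any. This satisfies at least a $\phi\sigma\tau^2/4$ fraction of the edges in expectation. Therefore $\phi\le n^{-4}$, and Lemma 6 gives
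$$\Pr_{u,y}[\tilde f_{uja}(y)>(1+\epsilon)/k]\le2n^{-4}.$$
The event that this happens for some trial, some $j$ and some $a$ contributes at most $t\cdot tN\cdot2n^{-4}=O(1/L)$ to the expected score.

Now fix the pairs $(u,y)$ of all trials, outside this event. The score $Y$ of any one profile is a sum of $t$ independent indicators, with means $\tilde f_{uja}(y)$. Its mean is at most $m'=(1+\epsilon)m$. Put
$$\ell=\ln(NL),\qquad A'=A(m',\ell),\qquad \lambda'=m'+A'.$$
Chernoff's bound with $e^\theta=\lambda'/m'$ gives $\Pr[Y\ge\lambda'+s]\le e^{-\ell}(m'/\lambda')^s$ for $s\ge0$. Since $Y$ is an integer,
$$\mathbb E\,(Y-\lfloor\lambda'\rfloor)_+\le e^{-\ell}\lambda'/A'\le e^{-\ell}(1+A'),$$
where we used $m'\le A'^2$ from Claim 2. Summing over the $N$ profiles, the expected score of the condition is at most $\lfloor\lambda'\rfloor+(1+A')/L$.

Finally, $\epsilon\le1/L$ and $\ell\le(1+O(L^{-1/2}))L$, so Claim 2 gives $A'\le(1+O(L^{-1/2}))A$. Also $\epsilon m\le\sqrt m/L\le A/L$. As $A\ge1/2$, the stated bound follows. ■

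## 5 Learning algorithms

Call a non-negative vector *pure* if it has at most one non-zero entry in each block. Both algorithms use the following standard comparison.

**Lemma 7** *Let $a_1,a_2,\dots$ be finitely many pure vectors. Let $X$ select row $r$ with probability $p_r$, independently in different blocks. Let $\xi$ have independent 0/1 coordinates with $\mathbb E\xi_r\le p_r$. Then $\mathbb E\max_s\langle a_s,X\rangle\ge\mathbb E\max_s\langle a_s,\xi\rangle$.*

**Proof:** Replace $\xi$ by $X$ one block at a time, fixing the other blocks. Let $\phi_0$ be the maximum when the block is zero, and let $\phi_r\ge\phi_0$ be the maximum when only its row $r$ is 1. By purity, the maximum at a 0/1 vector $z$ on the block is at most $\phi_0+\sum_rz_r(\phi_r-\phi_0)$. Equality holds when $z$ has a single 1. Now take expectations. ■

### 5.1 Rounding a linear program

The program has a variable $x_r$ for each row. For each condition $i$ and each $w\in W_i$, it has a variable $z_{iw}$ and variables $z_{iwr}$ for the rows $r$ in the support of $w$. All variables are non-negative. We maximize $\sum_{i,w,r}w_rz_{iwr}$ subject to
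$$\sum_{r\in b}x_r=1,\qquad\sum_wz_{iw}=1,\qquad\sum_{r\in b}z_{iwr}\le z_{iw},\qquad\sum_wz_{iwr}\le x_r ,$$
where $b$ ranges over the blocks. Any selection, together with a best profile for each condition, gives a feasible solution with the same score. Let $M\ge1$ be an integer parameter, and put $p=1/(M+k)$.

**Row Splitting Algorithm**

- Solve the linear program and set $d_r=\lceil Mx_r\rceil$.
- Independently in each block, select row $r$ with probability proportional to $d_r$.

The numbers $d_r$ in a block sum to at most $M+k$, so row $r$ is selected with probability at least $pd_r$. Let $B(M)$ be the expected maximum of $M$ independent $\mathrm{Bin}(t,p)$ variables.

The analysis uses Finner's inequality [11]. Suppose each event $E_s$ is determined by a subset $S_s$ of a family of independent variables. If $\kappa_s>0$ and $\sum_{s:\,c\in S_s}\kappa_s\le1$ for every variable $c$, then $\Pr[\bigcap_sE_s]\le\prod_s\Pr[E_s]^{\kappa_s}$.

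**Proposition 8** *The Row Splitting Algorithm has ratio at least $B(M)/t$.*

**Proof:** Fix a condition $i$. Draw $w$ with probability $z_{iw}$. In each block keep at most one row, choosing $r$ with probability $z_{iwr}/z_{iw}$. Let $V$ be the restriction of $w$ to the kept rows. Then $V$ is pure, has at most $t$ non-zero entries, and is dominated by a profile. Moreover, $\Pr[V_r>0]\le x_r$, and $\mathbb E\|V\|_1$ is the contribution of the condition to the linear program.

Split each row $r$ into $d_r$ copies, and move each non-zero entry of $V$ to a uniformly chosen copy of its row. Let $a_s$ be the possible outcomes, and $\mu_s>0$ their probabilities. Each copy lies in the support with probability at most $1/M$.

Give the copies independent Bernoulli($p$) values $\zeta$, and let $\xi_r$ be the largest value among the copies of $r$. Then $\mathbb E\xi_r\le pd_r$, and $\langle V,\xi\rangle\ge\langle a_s,\zeta\rangle$ whenever $a_s$ comes from $V$. By Lemma 7, the expected score of the condition is at least $\mathbb E\max_s\langle a_s,\zeta\rangle$.

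For $y\ge0$, Finner's inequality with $\kappa_s=M\mu_s$ and the weighted arithmetic-geometric mean inequality give
$$\Pr[\max_s\langle a_s,\zeta\rangle\le y]\le\prod_s\Pr[\langle a_s,\zeta\rangle\le y]^{M\mu_s}\le\sum_s\mu_s\Pr[\langle a_s,\zeta\rangle\le y]^M .$$
Let $G(a)$ be the expected maximum of $M$ independent copies of $\langle a,\zeta\rangle$. Integrating over $y$, we obtain $\mathbb E\max_s\langle a_s,\zeta\rangle\ge\sum_s\mu_sG(a_s)$.

View $G$ as a function of the $t$ entries of $a_s$, padded with zeros if necessary. It is convex and symmetric, so replacing the entries by their average does not increase it. Hence $G(a_s)\ge\|a_s\|_1B(M)/t$. Summing over $s$ and over the conditions completes the proof. ■

Since $B(M)\ge1-(1-p)^{tM}$, letting $M\to\infty$ gives
$$t\,\alpha(t,k)\ge1-e^{-t}.\tag{2}$$
For larger $t$ it is better to take $M$ somewhat below $k$. The following estimate is proved in Appendix 1.

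**Lemma 9** *Let $k\to\infty$ and $k^{1/4}\le t\le k^{3/2}$. Put $M=\lceil k/(\sqrt{1+m}\,\ln k)\rceil$ and $\kappa=\ln(k/(1+m))/L$. Then, uniformly in $t$,*
$$B(M)\ge\lfloor m+(\kappa-o(1))A\rfloor-o(1).$$

### 5.2 Many targets

In this subsection $t\ge k^{3/2}$. Put
$$\Delta=\sqrt{\frac{\ln t}{kt}},\qquad D=\lceil t^{1/10}\rceil\ge2 .$$
Here $m\ge t^{1/3}$, so $A/t=\Theta(\Delta)$ by Claim 2. We also have
$$kD\Delta\le2t^{-1/15}\sqrt{\ln t}\le4.\tag{3}$$

The algorithm rests on a dichotomy. If a condition has many very different heavy profiles, a random selection already fits one of them well. If it has few, their differences define a bilinear problem. Solving a quadratic problem in order to bias a random assignment is a known way to beat it; see Håstad [13]. The first half of the dichotomy is the next lemma, proved in Appendix 2.

**Lemma 10** *There is an absolute constant $c_1>0$ such that the following holds for $t\ge k^{3/2}$. Let $a_1,\dots,a_D$ be non-negative vectors with at most $t$ non-zero entries each. Suppose that $\|a_s\|_1\le1$, and $\|a_s-a_{s'}\|_1\ge1/10$ for $s\ne s'$. Let $Z_r=\xi_r-1/k$, where the $\xi_r$ are independent Bernoulli($1/k$) variables. Then $\mathbb E\max_s\langle a_s,Z\rangle\ge c_1\Delta$.*

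For the second half we use the algorithm of Alon and Naor [3]. Given a matrix $\Gamma$, it finds in polynomial time a $\pm1$ vector $y$ with $\|\Gamma y\|_1\ge c_0\max_{\|z\|_\infty\le1}\|\Gamma z\|_1$, where $c_0\in(0,1]$ is an absolute constant.

Set $c_2=\min\{c_1/2,c_0/320\}$ and $\theta=c_2k\Delta$. By (3), $\theta\le1/160$. Let $T_i=\max_{w\in W_i}\|w\|_1$ be the *weight* of condition $i$, which we may assume positive. The total weight $T=\sum_iT_i$ is at least the optimal score OPT.

For a profile $w$, let $\hat w$ be the pure vector that keeps one largest entry in each block. Call $w\in W_i$ *full* if $\|\hat w\|_1\ge(1-\theta)T_i$. Let $\Pi$ be the orthogonal projection that subtracts from each entry the average of its block.

**Profile Clustering Algorithm**

- For each condition $i$, greedily choose a maximal family $a_{i1},a_{i2},\dots$ of vectors $\hat w$, with $w$ full, at pairwise $\ell_1$ distance at least $T_i/10$. Call $i$ *wide* if the family has at least $D$ members, and *narrow* if it has between 1 and $D-1$.
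- Let $X^1$ be a uniformly random selection.
- Let $X^2$ maximize the linear function $\sum_{i\text{ narrow}}\langle a_{i1},X\rangle$.
- Let $\Gamma$ have the rows $\Pi(a_{is}-a_{i1})$, for all narrow $i$ and all $s$, and compute $y$ as above. Choose one random sign. Draw $X^3$ independently in each block, with row probabilities $1/k\pm(\Pi y)_r/(2k)$.
- Return the best of $X^1,X^2,X^3$.

The probabilities are valid, because $\Pi y$ has entries in $[-2,2]$ and sums to zero on each block.

**Proposition 11** *For $t\ge k^{3/2}$, the Profile Clustering Algorithm has ratio $1/k+\Omega(\Delta)$.*

**Proof:** The expected score of $X^1$ on any condition is at least $T_i/k$. On a wide condition, Lemmas 7 and 10 show that it is at least
$$\big((1-\theta)/k+c_1\Delta\big)T_i\ge(1/k+c_1\Delta/2)T_i .$$
So we are done if the wide conditions weigh at least $T/20$.

Let $X^*$ be optimal. Call a condition *low* if $X^*$ scores less than $(1-\theta)T_i$ on it. If the low conditions weigh at least $T/20$, then $\mathrm{OPT}\le(1-\theta/20)T$. In this case $T/k\ge(1/k+c_2\Delta/20)\mathrm{OPT}$, and $X^1$ again suffices.

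Otherwise, the set $\mathcal G$ of conditions that are neither wide nor low weighs at least $0.9T$. For $i\in\mathcal G$, let $w$ be the best profile for $X^*$. Since $\|\hat w\|_1\ge\langle w,X^*\rangle$, it is full, and $\|w-\hat w\|_1\le\theta T_i$. Thus $i$ is narrow. By maximality, some member $a_i^*$ of its family is within $T_i/10$ of $\hat w$. It follows that
$$\sum_{i\in\mathcal G}\langle a_i^*,X^*\rangle\ge(0.9-2\theta)\cdot0.9T\ge0.75T .$$
If $\sum_{i\in\mathcal G}\langle a_{i1},X^*\rangle\ge0.6T$, then $X^2$ scores at least $0.6T\ge(1/k+0.1)T$. This suffices, as $\Delta\le1$.

In the remaining case, $\sum_{i\in\mathcal G}\langle a_i^*-a_{i1},X^*\rangle\ge0.15T$. We have $\Pi X^*=X^*-\mathbf 1/k$, and the norms $\|a_i^*\|_1$ and $\|a_{i1}\|_1$ differ by at most $\theta T_i$. Hence $\|\Gamma X^*\|_1\ge T/10$, and so $\|\Gamma y\|_1\ge c_0T/10$. For narrow $i$ put
$$\gamma_i=\max_s\langle a_{is},\Pi y\rangle-\min_s\langle a_{is},\Pi y\rangle .$$
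Each condition contributes fewer than $D$ rows to $\Gamma$, so $\sum_i\gamma_i\ge c_0T/(10D)$.

Evaluate $X^3$ on the maximizing vector when the sign is positive, and on the minimizing vector when it is negative. Its expected score on a narrow condition is then at least $(1-\theta)T_i/k+\gamma_i/(4k)$. On any other condition it is at least $T_i/k$, since $\mathbb EX^3=\mathbf 1/k$. By (3), the total is at least
$$\Big(\frac1k-c_2\Delta+\frac{c_0}{40kD}\Big)T\ge\Big(\frac1k+\frac{c_0\Delta}{320}\Big)T .\qquad ■$$

## 6 Matching the bounds

**Proof of Theorem 3:** An algorithm whose expected ratio beats an NP-hard gap can be repeated to decide SAT with bounded error. Proposition 5 therefore gives
$$t\,\alpha(t,k)\le\lfloor m+(1+\eta)A\rfloor+\eta A+n^{-2}.\tag{4}$$

(a) The upper bound follows from (4), since $\eta=O(1)$ and $A\ge1/2$. For $t\ge k^{3/2}$ the lower bound is Proposition 11.

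Let $t<k^{3/2}$, with $k$ above a large absolute constant. If $A\le10$, then $m\le50/L\le1/8$ by Claim 2, and (2) gives $t\alpha-m\ge1/2\ge A/20$. If $A>10$, then $t\ge k^{1/4}$, since otherwise $I_m(2)>L$ and $\lambda<2$. Now Proposition 8 and Lemma 9 apply with $\kappa\ge1/3-o(1)$, and give $t\alpha-m\ge A/4-2\ge A/20$.

Only finitely many pairs remain, and for each of them $\alpha(t,k)\ge\alpha(k^2,k)>1/k$. For the special case, $t\ge k\ln k$ implies $L=O(m)$ and $L=\Theta(\ln t)$. Claim 2 then gives $A=\Theta(\sqrt{m\ln t})$.

(b) This is (2) together with Proposition 4.

(c) Here $m\to0$, and $I_m(y)/L\to(1-\gamma)y$ for each fixed $y>0$. Hence $\lambda\to1/(1-\gamma)$, and (4) gives the upper bound. The lower bound follows from (2) when $\gamma<1/2$. When $\gamma>1/2$ it follows from Proposition 8 and Lemma 9, with $\kappa\to1$.

(d) The upper bound follows from (4). For each fixed $y\ge1$, either $m\ge y$ or $I_m(y)\le y\ln y+y\ln(k/t)\le o(L)$. Thus $\lambda\to\infty$. If $m\ge L^2$, then $\lambda=(1+o(1))m$ by Claim 2, and a random selection suffices. If $m<L^2$, then $\ln k=(1-o(1))L$, so Lemma 9 applies with $\kappa\to1$. It gives $t\alpha\ge(1-o(1))\lambda-2$. For $t=k$, the equation $I_1(\lambda)=\ln2k$ gives $\lambda\sim\ln k/\ln\ln k$. ■

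## 7 Discussion

Unless NP ⊆ BPP, the guarantee of [12] cannot be extended to a constant that is independent of both $t$ and $k$, even for targets that share nothing but a hidden steady state. Little feedback is needed for this. The instances of Proposition 4 have one feedback variable. Those of Proposition 5 have at most two when $t\le k^{3/2}$ and $k$ is large. These are worst case results, and the number of regulators of a target grows logarithmically with the instance.

Improving one function at a time does not attain the optimal ratio. Take one condition and one block per class. Let one profile give weight $1/t$ to every first row, and let another give weight 1 to every second row. Selecting all first rows scores 1, and no change in a single class improves it, while the optimum is $t$. This happens already for $k=2$.

Several questions remain open. At the jumps $\gamma=1-1/j$, our bounds place $t\,\alpha(t,k)$ only between $j-1-o(1)$ and $j+o(1)$. We have not determined the constant in the advantage for fixed $k$, nor the exact value of $\alpha$ for any fixed pair, the first case of which is MAX SAT. Finally, if the targets are not separated, a single reporter can test all of them together. The problem then contains $t$-partite constraint satisfaction even without feedback, and exponentially small ratios are known to be unavoidable there [7]. The range between these two settings deserves study.

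## References

[1] A. A. Ageev and M. I. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 8:307–328, 2004.

[2] S. Agrawal, Y. Ding, A. Saberi, and Y. Ye. Price of correlations in stochastic optimization. *Oper. Res.*, 60:150–162, 2012.

[3] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 35:787–803, 2006.

[4] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45:501–555, 1998.

[5] A. Bhangale and S. Khot. UG-hardness to NP-hardness by losing half. *Theory of Computing*, 18(5):1–28, 2022.

[6] J. Brakensiek, N. Huang, A. Potechin, and U. Zwick. No polynomial-time 7/8-approximation algorithm for MAX SAT, assuming UGC and P ≠ NP. arXiv:2611.38240, 2026.

[7] S. O. Chan. Approximation resistance from pairwise-independent subgroups. *J. ACM*, 63(3), 2016.

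[8] S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.

[9] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45:634–652, 1998.

[10] M. Feldman, J. Naor, and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. In *Proc. FOCS*, 2011.

[11] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 20:1893–1901, 1992.

[12] I. Gat-Viks, A. Tanay, and R. Shamir. Modeling and analysis of heterogeneous regulation in biological networks. *J. Comput. Biol.*, 11:1034–1049, 2004.

[13] J. Håstad. Every 2-CSP allows nontrivial approximation. *Comput. Complexity*, 17:549–566, 2008.

[14] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 37:319–357, 2007.

[15] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

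[16] E. Mossel. Gaussian bounds for noise correlation of functions. *Geom. Funct. Anal.*, 19:1713–1756, 2010. Numbering as in arXiv:math/0703683.

[17] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[18] M. Raab and A. Steger. "Balls into bins": a simple and tight analysis. In *Proc. RANDOM*, 1998.

[19] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27:763–803, 1998.

## 8 Appendix 1: The maximum of binomials

**Proof of Lemma 9:** Put
$$\mu=tp,\qquad\ell=\ln\frac k{1+m}-4\ln\ln k,\qquad h=\lfloor\mu+A(\mu,\ell)\rfloor .$$
We have $\mu/m\to1$ and $0\le m-\mu\le mM/k\le2\sqrt m/\ln k=o(A)$. Also $\ell/L=\kappa-o(1)$, where $1/3-o(1)\le\kappa\le1$. By Claim 2,
$$\lfloor m+(\kappa-o(1))A\rfloor\le h\le\lambda\le3(m+L).$$
It remains to show that $B(M)\ge h-o(1)$, and we may assume $h\ge1$.

Then $h\ge\mu$. This is clear if $\mu\le1$, and otherwise $A(\mu,\ell)\ge\sqrt{2\ell}\ge1$. Consequently $I_\mu(h)\le\ell$. The range of $t$ gives $h^2=o(t)$ and $tp^2=o(1)$. Using $h!\le e\sqrt h\,(h/e)^h$, we get
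$$\Pr[\mathrm{Bin}(t,p)=h]\ge\frac{(t-h)^hp^h}{h!}(1-p)^t=(1-o(1))\frac{e^{-\mu}\mu^h}{h!}=\Omega\Big(\frac{e^{-\ell}}{\sqrt h}\Big).$$
Now $Me^{-\ell}\ge\sqrt{1+m}\,\ln^3k$ and $h=O((1+m)\ln k)$. So all $M$ binomials are below $h$ with probability at most $\exp(-\Omega(\ln^2k))$. Since $h=O(\sqrt k)$, the lemma follows. ■

## 9 Appendix 2: Profiles that are far apart

The proof follows the pattern of Sudakov minoration for random signs [15], adapted to biased variables. We use two classical inequalities from [15]. Khintchine's inequality states that $\mathbb E|\sum_r\pm b_r|=\Omega(\|b\|_2)$ for independent uniform signs. Sudakov's inequality states that $D$ centered jointly Gaussian variables at pairwise $L^2$ distance at least $d$ have expected maximum $\Omega(d\sqrt{\ln D})$.

**Proof of Lemma 10:** Write $p=1/k$ and $\Phi=\mathbb E\max_s\langle a_s,Z\rangle$.

*Two vectors.* Let $b$ be the restriction of some difference $a_s-a_{s'}$ to a set $S$ of coordinates. Let $\xi'$ be an independent copy of $\xi$. By Jensen's inequality,
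$$\Phi\ge\tfrac12\mathbb E|\langle a_s-a_{s'},Z\rangle|\ge\tfrac12\mathbb E|\langle b,Z\rangle|\ge\tfrac14\mathbb E|\langle b,\xi-\xi'\rangle| .$$
Let $S'$ be the set of $r\in S$ with $\xi_r\ne\xi'_r$. It contains each $r\in S$ independently, with probability between $p$ and $2p$. Given $S'$, the differences on it are independent uniform signs. The Khintchine and Cauchy–Schwarz inequalities give $\Phi=\Omega(\mathbb E\sum_{r\in S'}|b_r|/\sqrt{|S'|})$. Given $r\in S'$, the expected size of $S'$ is at most $1+2p|S|$. Jensen's inequality now yields
$$\Phi=\Omega\Big(\frac{p\,\|b\|_1}{\sqrt{1+2p|S|}}\Big).\tag{5}$$
Taking $S$ to be the union of the two supports proves the lemma for bounded $t$. From now on $t$ is large.

Let $\tau=(\ln t)/t$. For a pair $s\ne s'$, let $S$ be the set of coordinates where $a_s$ or $a_{s'}$ exceeds $\tau$, so that $|S|\le2/\tau$. If $\|b\|_1\ge1/20$ for some pair, then (5) gives $\Phi=\Omega(\sqrt{p\tau})=\Omega(\Delta)$, because $p\ge t^{-2/3}\ge\tau$.

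Otherwise, let $\bar a_s$ be $a_s$ with its entries truncated at $\tau$. These vectors are at pairwise $\ell_1$ distance at least $1/20$, and hence at $\ell_2$ distance at least $1/(20\sqrt{2t})$.

*Truncation does not increase $\Phi$.* Truncate one coordinate $r$ at a time. Fix the other coordinates of $Z$, and let $\phi_s$ be their contribution to the $s$-th inner product. After truncation, let $s$ attain the maximum when $\xi_r=1$, and let $s'$ attain it when $\xi_r=0$. Then $\bar a_{sr}\ge\bar a_{s'r}$, and the expected maximum is
$$p\,\phi_s+(1-p)\phi_{s'}+p(1-p)(\bar a_{sr}-\bar a_{s'r}).$$
If $\bar a_{sr}=\bar a_{s'r}$, then $\phi_s=\phi_{s'}$ and we may take $s=s'$. Otherwise $a_{s'r}<\tau$ was not truncated. In both cases $a_{sr}-a_{s'r}\ge\bar a_{sr}-\bar a_{s'r}$, so the same choices give at least as much before truncation.

*Comparison with Gaussians.* Following Chatterjee [8], let
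$$\Psi(z)=\beta^{-1}\ln\sum_se^{\beta\langle\bar a_s,z\rangle},\qquad\beta=\sqrt{kt}\,\ln t .$$
This differs from $\max_s\langle\bar a_s,z\rangle$ by at most $(\ln D)/\beta=o(\Delta)$. Its third derivative in $z_r$ is $\beta^2$ times the third central moment of a distribution on the numbers $\bar a_{sr}$. In absolute value this is at most $\beta^2\max_s\bar a_{sr}^3$, and these bounds sum over $r$ to at most $\beta^2\tau^2D$.

Replace the $Z_r$, one at a time, by independent centered Gaussians of variance $p(1-p)$. Both distributions have third absolute moment at most $p$. By Taylor's theorem, the total change in $\mathbb E\Psi$ is at most
$$p\beta^2\tau^2D=\frac{D\ln^4t}{t}=o(\Delta),$$
since $\Delta\ge t^{-5/6}$. For the Gaussians, Sudakov's inequality bounds the expected maximum from below by $\Omega(\sqrt{p(\ln D)/t})=\Omega(\Delta)$. ■
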